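# GRADIENT HOMEOMORPHISMS BETWEEN CONVEX SETS

Claude

*Autonomous unpublished manuscript*

1. **Introduction.** The subject of this paper is a mapping problem: given a convex set in a Banach space $X$ and a convex set in $X^*$, to find a convex function whose *gradient* carries the first homeomorphically onto the second. Asplund and Rockafellar [3, Theorems 4 and 5] described the functions whose gradients are homeomorphisms, and showed that such a homeomorphism between the whole spaces forces reflexivity. We start from the sets instead, and find that their shape is no obstruction.

If $X$ is reflexive, the problem can be solved for any two nonempty open convex sets (Theorem 2), and for any two *convex bodies*, i.e. closed bounded convex sets with interior points (Theorem 4). If $X$ is not reflexive, it can be solved for no such pair. For reflexive $X$ we also determine which pairs of sets occur in the Legendre correspondence of [3] (Theorem 3).

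For convex bodies we obtain estimates up to the boundary, with no smoothness or strict convexity assumed. The mapping and its inverse can be made uniformly continuous exactly when $X$ is superreflexive. They can be made Hölder continuous with exponents $\alpha,\beta\in(0,1]$, not both 1, exactly when $X$ and $X^*$ have equivalent norms with moduli of smoothness of power types $1+\alpha$ and $1+\beta$ (Theorem 6). In Hilbert space both can be given the modulus $c\,\varepsilon\log(2+1/\varepsilon)$, where $c$ depends on the inner and outer radii of the bodies and not on the dimension. We do not settle whether both can be made Lipschitz at once.

In $\mathbf R^n$, mappings of this kind come from optimal transportation, through the theorems of Brenier [4] and Caffarelli [7], [8]; see [1], [11] for unbounded sets. Collins and Tong [10], extending the planar result of Savin and Yu [20], have shown that for positive Dini continuous densities the transport mapping is Hölder continuous up to the boundary with every exponent less than 1. It need not be Lipschitz. Those results prescribe the Jacobian, which we do not, and their proofs rest on Lebesgue measure. The simultaneous renorming theorem of Fang, Hu, Bao and Liu [14], which sharpens Asplund's averaging [2], gives the Hölder exponents above for one particular pair of bodies, the unit ball of a specially constructed norm and its polar.

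Our method is to match the level sets of two convex functions, by solving $V(\nabla f)=U$. The solution of such equations by a dual pair of variational problems on a half-line is due in $\mathbf R^n$ to Rockafellar [19]; see also Goebel [15]. For $V$ the square of a Hilbert norm it appears in Brézis [5], and for powers of norms it is the trace construction of Lions [17]. In §3 we adapt this theory to reflexive spaces. The boundary estimates come from a quantity which is monotone along the extremals. It yields, independently of the dimension, a counterpart of the obliqueness estimates for the Monge–Ampère equation [21].

2. **Basic definitions.** In all that follows, $X$ is a real Banach space of dimension at least two, and $Y$ is its dual. *Until §7 we assume that $X$ is reflexive*, so that $X$ and $Y$ play symmetric roles. Topological terms refer to the norm topologies, and "differentiable" means Fréchet differentiable. We write $B$ for the closed unit ball of either space and $h^*$ for the conjugate of a convex function $h$.

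The norm used on $Y$ is equivalent to the dual norm, but need not equal it. By Troyanski's theorem, a reflexive space has an equivalent norm which is differentiable except at the origin [12, Chapter VII]. Until §7 both $X$ and $Y$ carry such norms.

A *gradient homeomorphism* between open convex sets $C\subset X$ and $D\subset Y$ is a homeomorphism of $C$ onto $D$ which is the gradient of a differentiable convex function on $C$. A gradient homeomorphism between convex bodies $K$ and $L$ is a homeomorphism of $K$ onto $L$ which is the gradient of a differentiable convex function on the interior of $K$.

We recall some facts from [3] and [18]. A lower semicontinuous proper convex function $h$ on a Banach space is continuous in the interior of its effective domain. It is differentiable at an interior point $x$ if and only if
$$\Delta_uh(x)=h(x+u)+h(x-u)-2h(x)$$
is $o(\|u\|)$. It is differentiable throughout an open set if and only if $\partial h$ has a continuous selection there, and the selection is then $\nabla h$.

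For example, let $A\subset X$ be closed, convex and nonempty, and let $z$ be a point of $A$ nearest to $x$. The function $\operatorname{dist}(\cdot,A)$ is majorized by $\|\cdot-z\|$, with equality at $x$. It is therefore differentiable outside $A$, and its square is differentiable everywhere.

Let $1<p<\infty$ and $1/p+1/q=1$. A convex function $U$ on $X$ is *of order $p$* if, for some $m>0$,
$$m\|x\|^p\le U(x)\le m^{-1}\|x\|^p,\qquad\forall x\in X.$$
Then $U^*$ is of order $q$, $U$ is differentiable at the origin, and the Lipschitz constant of $U$ on $rB$ is $O(r^{p-1})$. We call $U$ *regular* if it is moreover differentiable outside a single level set $\{U=\lambda\}$, $\lambda>0$.

We denote by $W^p(X)$ the space of indefinite Bochner integrals $\xi:[0,\infty)\to X$ such that $\xi$ and $\xi'$ belong to $L^p(0,\infty;X)$. The latter space is reflexive, with dual $L^q(0,\infty;Y)$ [13, Chapter IV], so $W^p(X)$ is reflexive. Since $\|\xi(t)\|$ is at most the sum of the $L^p$ norms of $\xi$ and $\xi'$ over $[t,t+1]$, evaluation at $t$ is continuous, and $\xi(t)\to0$ as $t\to\infty$. Consequently
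$$\langle\xi(0),\eta(0)\rangle=-\int_0^\infty\big(\langle\xi',\eta\rangle+\langle\xi,\eta'\rangle\big)\,dt,\qquad \xi\in W^p(X),\ \eta\in W^q(Y).\tag{2.1}$$

3. **Gradients which match level sets.** Let $U$ be of order $p$ on $X$, and let $V$ be of order $q$ on $Y$. Put
$$I(\xi)=\int_0^\infty\big[U(\xi)+V^*(-\xi')\big]dt,\qquad J(\eta)=\int_0^\infty\big[V(\eta)+U^*(-\eta')\big]dt,$$
and define
$$\begin{aligned}f(x)&=\inf\{I(\xi)\mid\xi\in W^p(X),\ \xi(0)=x\},\\ g(y)&=\inf\{J(\eta)\mid\eta\in W^q(Y),\ \eta(0)=y\}.\end{aligned}\tag{3.1}$$
The function $f$ is convex and of order $p$. Indeed, the upper bound comes from $\xi(t)=e^{-t}x$, and the lower bound from the continuity of evaluation at 0. Similarly $g$ is convex and of order $q$.

A pair $(\xi,\eta)\in W^p(X)\times W^q(Y)$ will be called a *characteristic* of $(U,V)$, issuing from $(\xi(0),\eta(0))$, if
$$-\xi'(t)\in\partial V(\eta(t)),\qquad-\eta'(t)\in\partial U(\xi(t))\tag{3.2}$$
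for almost every $t$. A forward translate of a characteristic in time is again a characteristic.

**PROPOSITION 1.** *The functions $f$ and $g$ are conjugate to each other. One has $y\in\partial f(x)$ if and only if some characteristic $(\xi,\eta)$ issues from $(x,y)$, and then $f(x)=I(\xi)$ and $g(y)=J(\eta)$.*

**Proof.** By (2.1) and Fenchel's inequality,
$$\langle\xi(0),\eta(0)\rangle\le I(\xi)+J(\eta),\tag{3.3}$$
with equality exactly for characteristics. Hence $\langle x,y\rangle\le f(x)+g(y)$ for all $x$ and $y$. If a characteristic issues from $(x,y)$, equality holds and the characteristic attains both infima in (3.1).

Fix $y\in Y$. The convex function $I(\xi)-\langle\xi(0),y\rangle$ is continuous and coercive on $W^p(X)$, so it has a minimum point $\xi$. Now $I$ is the composition of $\xi\to(\xi,-\xi')$ with the continuous convex function
$$\Gamma(\xi_1,\xi_2)=\int_0^\infty[U(\xi_1)+V^*(\xi_2)]\,dt$$
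on $L^p\times L^p$. By the chain rule for subdifferentials, there is $(\pi,\eta)\in\partial\Gamma(\xi,-\xi')$ such that
$$\int_0^\infty\big(\langle\zeta,\pi\rangle-\langle\zeta',\eta\rangle\big)dt=\langle\zeta(0),y\rangle,\qquad\forall\zeta\in W^p(X).$$
Test functions with compact support in $(0,\infty)$ show that $\eta\in W^q(Y)$ and $\eta'=-\pi$. Then (2.1) gives $\eta(0)=y$.

Replacing the first argument of $\Gamma$ by a constant $z$ on $[t,t+h]$, we obtain
$$hU(z)\ge\int_t^{t+h}\big[U(\xi)+\langle z-\xi,\pi\rangle\big].$$
At a common Lebesgue point of $\pi$ and $U(\xi)-\langle\xi,\pi\rangle$, we may divide by $h$ and pass to the limit for every $z$. Thus $\pi(t)\in\partial U(\xi(t))$ almost everywhere. In the same way $\eta(t)\in\partial V^*(-\xi'(t))$, so (3.2) holds.

Every $y$ is therefore the second coordinate of the initial point of a characteristic. By symmetry, every $x$ is the first coordinate of one. It follows that $f$ and $g$ are conjugate and that the infima in (3.1) are attained. Finally, if $y\in\partial f(x)$, arcs attaining these infima give equality in (3.3), and so form a characteristic.

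**PROPOSITION 2.** *Along a characteristic, $U(\xi(t))$ and $V(\eta(t))$ have a common value $E(t)$. The function $E$ is convex and tends to 0; in particular it decreases strictly as long as it is positive. Wherever $E'$ exists,*
$$E^2\le-E'\,\langle\xi,\eta\rangle.\tag{3.4}$$
*Furthermore, for every $u\in X$ and $t_1\ge0$,*
$$\Delta_uf(\xi(0))\le\int_0^{t_1}\Delta_uU(\xi(t))\,dt+\Delta_uf(\xi(t_1)).\tag{3.5}$$

**Proof.** The function $U\circ\xi$ is locally absolutely continuous. If $z\in\partial U(\xi(t))$, then $U\circ\xi-\langle\xi,z\rangle$ has a minimum at $t$. Hence $(U\circ\xi)'=-\langle\xi',\eta'\rangle$ almost everywhere. The same formula holds for $V\circ\eta$. Both functions tend to 0, so they coincide.

For $h>0$ write $[\phi]_h(t)=\phi(t+h)-\phi(t)$, and let $m_h=\langle[\xi]_h,[\eta]_h\rangle$. The monotonicity of $\partial U$ and $\partial V$ gives
$$-m_h'=\langle[\xi]_h,[-\eta']_h\rangle+\langle[-\xi']_h,[\eta]_h\rangle\ge0.\tag{3.6}$$
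Since $m_h/h^2\to\langle\xi',\eta'\rangle=-E'$ almost everywhere as $h\to0$, the function $E'$ is nondecreasing on a set of full measure. Thus $E$ is convex.

Equality in (3.3) for the translated characteristic gives $2\int_t^\infty E\le\langle\xi(t),\eta(t)\rangle$. If $E(t)>0$, the triangle under the tangent to $E$ at $t$ has area $E(t)^2/(2|E'(t)|)$, and this is at most $\int_t^\infty E$. This proves (3.4).

For (3.5) we translate the extremal, as is customary in proofs of semiconcavity [9]. Following $\xi\pm u$ up to time $t_1$, and an optimal arc afterwards, we find
$$f(\xi(0)\pm u)\le\int_0^{t_1}\big[U(\xi\pm u)+V^*(-\xi')\big]dt+f(\xi(t_1)\pm u).$$
For $u=0$ this is an equality, by Proposition 1. Adding the two inequalities and subtracting twice the equality yields (3.5).

**THEOREM 1.** *Let $X$ be reflexive, and let $U$ and $V$ be regular convex functions of orders $p$ and $q$ on $X$ and $Y$. Then there is exactly one gradient homeomorphism $T$ of $X$ onto $Y$ such that*
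$$V(Tx)=U(x),\qquad\forall x\in X.$$
*It is given by $T=\nabla f$, $T^{-1}=\nabla g$, with $f$ and $g$ as in (3.1).*

**Proof.** Given $x$, take a characteristic with $\xi(0)=x$. By Proposition 2, $U$ is differentiable at $\xi(t)$ for all $t$ with at most one exception. Dominated convergence shows that the integral in (3.5) is $o(\|u\|)$ for each fixed $t_1$. Since $f$ is of order $p$, it follows that
$$\limsup_{u\to0}\Delta_uf(x)/\|u\|\le\text{const}\cdot\|\xi(t_1)\|^{p-1}.$$
Letting $t_1\to\infty$, we see that $f$ is differentiable at $x$. By symmetry $g$ is differentiable everywhere. The two gradients are continuous, and they are inverse to each other because $f$ and $g$ are conjugate. Proposition 2 at $t=0$ gives $V\circ\nabla f=U$.

Let $T=\nabla f_1$ be another solution, with $f_1(0)=0$. Then $T0=0$, and $g_1=f_1^*$ is differentiable, with $\nabla g_1=T^{-1}$ and $g_1(0)=0$. For $\xi\in W^p(X)$,
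$$f_1(\xi(0))=\int_0^\infty\langle-\xi',T\xi\rangle\,dt\le\int_0^\infty[V^*(-\xi')+V(T\xi)]\,dt=I(\xi).$$
Thus $f_1\le f$. Likewise $g_1\le g$, which means that $f_1\ge f$.

The simplest case gives a canonical way of averaging two norms.

**COROLLARY.** *Let $X$ be reflexive, and let $X$ and $Y$ carry any equivalent norms differentiable except at the origin. Then $X$ has exactly one equivalent norm $|\cdot|$ such that $\nabla(\tfrac12|\cdot|^2)$ is a homeomorphism of $X$ onto $Y$ taking the given unit sphere of $X$ onto that of $Y$.*

**Proof.** Let $U$ and $V$ be the squares of the given norms. Then $f$ is even and homogeneous of degree 2, so $f=\frac12|\cdot|^2$ for an equivalent norm. For a homogeneous mapping $T$, the condition on the spheres is the same as $V\circ T=U$.

4. **Prescribed domain and range.** Let $C$ be an open convex set containing the origin. A finite convex function $U$ on $C$ will be called an *exhaustion of order $p$* if, for each positive integer $N$, there is a regular function $U_N$ of order $p$ on $X$ such that
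$$\{x\in X\mid U_N(x)<N\}=\{x\in C\mid U(x)<N\},$$
and $U_N=U$ on this set.

**PROPOSITION 3.** *Let $U$ and $V$ be exhaustions of $C\subset X$ and $D\subset Y$, of orders $p$ and $q$. Let $f_N$ and $g_N$ be defined by (3.1) from $U_N$ and $V_N$. There are differentiable convex functions $f$ on $C$ and $g$ on $D$ which agree with $f_N$ on $\{U<N\}$ and with $g_N$ on $\{V<N\}$, for every $N$. The mapping $\nabla f$ is a homeomorphism of $C$ onto $D$ with inverse $\nabla g$, and $V\circ\nabla f=U$.*

**Proof.** The open convex sets $G_N=\{U<N\}$ and $H_N=\{V<N\}$ increase to $C$ and $D$. By Theorem 1, $\nabla f_N$ maps $G_N$ homeomorphically onto $H_N$.

A characteristic of $(U_N,V_N)$ with $\xi(0)\in G_N$ remains in $G_N\times H_N$, since $E$ does not increase. For $M\ge N$ we have $U_M=U_N$ on $G_N$ and $V_M=V_N$ on $H_N$, so it is also a characteristic of $(U_M,V_M)$. By Proposition 1, $\nabla f_M=\nabla f_N$ on $G_N$. Both functions vanish at the origin, so $f_M=f_N$ on $G_N$. The same applies to the $g_N$, and the assertions follow.

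**THEOREM 2.** *Let $X$ be reflexive, let $C\subset X$ and $D\subset Y$ be open convex sets, and let $x_0\in C$, $y_0\in D$. Then there is a gradient homeomorphism of $C$ onto $D$ which takes $x_0$ to $y_0$.*

**Proof.** Translating the variable and adding a linear function, we reduce to the case $x_0=0$, $y_0=0$. By Proposition 3 and symmetry, it is enough to find an exhaustion of $C$ of order 2.

Choose $r>0$ with $rB\subset C$, and let
$$C_n=\{x\mid x+2^{-n}rB\subset\operatorname{cl}C\},\qquad n\ge1.$$
These closed convex sets contain the origin, they lie in $C$, and their interiors increase to $C$. Put
$$P(x)=\sum_{n=1}^\infty n\,4^{n+1}r^{-2}\operatorname{dist}(x,C_n)^2.\tag{4.1}$$
The sum is locally finite on $C$, so $P$ is differentiable there. Since $C_n+2^{-n-1}rB\subset C_{n+1}$, the $n$th term is at least $n$ outside $C_{n+1}$. In particular $P=+\infty$ outside $C$.

Let $U=\|\cdot\|^2+P$, and obtain $U_N$ by keeping only the first $N$ terms of $P$. Then $U_N$ is differentiable and of order 2, and $U_N\le U$. If $U_N(x)<N$, then $x\in C_{N+1}$, so that $U_N(x)=U(x)$. Hence $U$ is an exhaustion.

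The Legendre correspondence of [3] demands more, namely that there be no subgradients outside $C$. Call $(C,D)$ a *Legendre pair* if there is a lower semicontinuous proper convex function $f$ on $X$ whose subdifferential is empty outside $C$ and is a single-valued homeomorphism of $C$ onto $D$.

We use the following parts of [3, Theorem 5]. For such an $f$, the sets $C$ and $D$ are the interiors of $\operatorname{dom}f$ and $\operatorname{dom}f^*$. Moreover $f$ is differentiable and *rotund* at each $x\in C$, the latter meaning that
$$f(x+u_n)-f(x)-\langle u_n,\nabla f(x)\rangle\to0\quad\text{implies}\quad u_n\to0.$$
Conversely, a lower semicontinuous proper convex function whose effective domain is open, and which is differentiable and rotund throughout that domain, defines a Legendre pair.

Let $0^+C=\{v\mid C+v\subset C\}$ be the recession cone of $C$. For a nonempty open convex set it coincides with the recession cone of the closure, and so is closed.

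**THEOREM 3.** *Let $X$ be reflexive, and let $C\subset X$ and $D\subset Y$ be nonempty open convex sets. In order that $(C,D)$ be a Legendre pair, it is necessary and sufficient that*
$$\{y\in Y\mid\langle v,y\rangle\le0,\ \forall v\in0^+C\}\subset0^+D.\tag{4.2}$$

**Proof.** Suppose that $f$ defines the pair, and let $z\in Y$ be bounded above on $C$. Since $\operatorname{dom}f\subset\operatorname{cl}C$,
$$f^*(y+z)\le f^*(y)+\sup_C\langle\cdot,z\rangle.$$
The open set $D+z$ thus lies in $\operatorname{dom}f^*$, and hence in $D$. In other words $z\in0^+D$. The vectors $z$ in question form a convex cone whose polar is $0^+C$. By the bipolar theorem its closure is the left side of (4.2), and necessity follows.

Now assume (4.2), and translate so that $0\in C$. Theorem 2 provides a gradient homeomorphism $\nabla h$ of $X$ onto $D$. Then $h$ is rotund everywhere and $h^*$ is finite on $D$. Let $f=h+P$, with $P$ as in (4.1). This function is lower semicontinuous, has effective domain $C$, and is differentiable and rotund there. It therefore defines a Legendre pair $(C,D')$. Since $f^*\le h^*$, we have $D'\supset D$.

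If $v\in0^+C$, then $C_n+v\subset C_n$ for all $n$. Hence $P(x+v)\le P(x)$, and $\langle v,\nabla P(x)\rangle\le0$ for $x\in C$. By (4.2), $\nabla P(x)\in0^+D$. Consequently $\nabla f(x)=\nabla h(x)+\nabla P(x)\in D$, so $D'=D$.

5. **Convex bodies.** The boundary of a convex body may have corners. We shall embed it in a family of level surfaces which are otherwise smooth. Recall that the modulus of smoothness of $X$ is
$$\rho_X(\lambda)=\sup\{\tfrac12(\|e+v\|+\|e-v\|)-1\mid\|e\|=1,\ \|v\|\le\lambda\}.$$

**PROPOSITION 4.** *Let $K$ be a convex body with $R^{-1}B\subset K\subset RB$. There is a convex function $k$ on $X$ with the following properties.*

(a) *$K=\{k\le1\}$, $\operatorname{int}K=\{k<1\}$, $k(0)=0$ and $k(x)\ge\|x\|/(2R)$. The Lipschitz constant of $k$ is at most $2R$.*

(b) *$k$ is differentiable wherever its value is neither 0 nor 1.*

(c) *If $s=k(x)\in(0,1)$, $\delta=s(1-s)$ and $\|u\|\le\delta/(2R)$, then*
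$$\Delta_uk(x)\le4\delta\,\rho_X(6R^3\|u\|/\delta)+8R^2\|u\|^2.$$

**Proof.** Let $\psi(s)=s(1-s)/(2R)$, and define weakly compact convex sets by
$$K_s=sK+\psi(s)B\quad(0\le s\le1),\qquad K_s=K+\frac{s-1}{2R}B\quad(s\ge1).$$
Let $j$ be a functional of dual norm one, so that $\sup_Kj\in[R^{-1},R]$. The function $s\to\sup_{K_s}j$ has slope $\sup_Kj+(1-2s)/(2R)$ on $(0,1)$, and slope $1/(2R)$ afterwards. It is thus concave, with slopes between $1/(2R)$ and $2R$. It follows that $\{(x,s)\mid s\ge0,\ x\in K_s\}$ is the epigraph of a convex function $k$, and that
$$K_s\subset2RsB,\qquad K_s+\varepsilon B\subset K_{s+2R\varepsilon}.$$
This gives (a). Outside $K$ we have $k=1+2R\operatorname{dist}(\cdot,K)$, which is differentiable there.

Let $x$, $s$ and $u$ be as in (c). Then $x$ is a boundary point of $K_s$. Choose $j$ of dual norm one supporting $K_s$ at $x$, and write $x=sz+\psi(s)e$ with $z\in K$, $e\in B$. Necessarily $\langle z,j\rangle=\sup_Kj$ and $\langle e,j\rangle=\|e\|=1$. Put
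$$\tau=\frac{\langle u,j\rangle}{\langle z,j\rangle+\psi'(s)},\qquad v=u-\tau z,$$
$$\theta=\|\psi(s)e+v\|+\|\psi(s)e-v\|-2\psi(s).$$
Then $|\tau|\le2R\|u\|\le\delta$, so $s\pm\tau\in[0,1]$. Also $\|v\|\le3R^2\|u\|$ and $\langle v,j\rangle=\tau\psi'(s)$. Since $\|\psi(s)e\mp v\|\ge\psi(s)\mp\langle v,j\rangle$, we have
$$\|\psi(s)e\pm v\|\le\psi(s)\pm\tau\psi'(s)+\theta=\psi(s\pm\tau)+\theta+\tau^2/(2R).$$
But $x\pm u=(s\pm\tau)z+(\psi(s)e\pm v)$. Therefore $k(x\pm u)\le s\pm\tau+2R\theta+\tau^2$, and
$$\Delta_uk(x)\le4R\theta+2\tau^2.$$
Differentiability of the norm at $\psi(s)e$ makes the right side $o(\|u\|)$, which completes (b). The inequality $\theta\le2\psi(s)\rho_X(\|v\|/\psi(s))$ gives (c).

**THEOREM 4.** *Let $X$ be reflexive, and let $K\subset X$ and $L\subset Y$ be convex bodies. Then there is a gradient homeomorphism of $X$ onto $Y$ which carries $K$ onto $L$.*

**Proof.** Translate so that both bodies have the origin as an interior point, and let $k$ and $l$ be the functions which Proposition 4 associates with them. Then $k^2$ and $l^2$ are regular of order 2. The mapping $T$ of Theorem 1 satisfies $l\circ T=k$, so $T(K)=L$.

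6. **Continuity up to the boundary.** The ratio $\rho_X(\lambda)/\lambda$ is nondecreasing, and $\rho_X$ is at least the modulus $(1+\lambda^2)^{1/2}-1$ of Hilbert space [16, §1.e]. Thus
$$\tfrac13\min(\lambda^2,\lambda)\le\rho_X(\lambda)\le\lambda.\tag{6.1}$$
The norm is *uniformly smooth* if $\rho_X(\lambda)=o(\lambda)$ as $\lambda\to0$. Define
$$\omega_{X,p}(\varepsilon)=\int_1^\infty\frac{\rho_X(\varepsilon\mu)}{\varepsilon\mu}\,\frac{d\mu}{\mu^p}=\varepsilon^{p-1}\int_\varepsilon^\infty\frac{\rho_X(\lambda)}{\lambda^{p+1}}\,d\lambda.\tag{6.2}$$
The first expression shows that $\omega_{X,p}$ is nondecreasing, and that it tends to 0 with $\varepsilon$ if the norm is uniformly smooth. The second shows that
$$\omega_{X,p}(c\varepsilon)\le c^{p-1}\omega_{X,p}(\varepsilon)\quad(c\ge1),\qquad\omega_{X,p}(\varepsilon)\ge\frac{\varepsilon^{p-1}}{3(p-1)}\quad(\varepsilon\le1).\tag{6.3}$$

**THEOREM 5.** *Let $X$ and $Y$ carry uniformly smooth norms, that of $Y$ lying between $R^{-1}$ and $R$ times the dual norm. Let $K\subset X$ and $L\subset Y$ be convex bodies, each containing $R^{-1}B$ and contained in $RB$. For every pair of conjugate exponents $p,q\in(1,\infty)$, there is a gradient homeomorphism $T$ of $K$ onto $L$ such that*
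$$\begin{aligned}\|Tx-Tx'\|&\le c\,\omega_{X,p}(\|x-x'\|),&&\forall x,x'\in K,\\ \|T^{-1}y-T^{-1}y'\|&\le c\,\omega_{Y,q}(\|y-y'\|),&&\forall y,y'\in L,\end{aligned}$$
*where $c$ depends only on $p$ and $R$.*

**Proof.** We write $\rho=\rho_X$ and $\omega=\omega_{X,p}$. The letter $c$ denotes various constants, at least 1, which depend only on $p$ and $R$. Let $k$ and $l$ be given by Proposition 4, and set
$$\Phi(s)=\Big(\frac s{1-s}\Big)^p,\qquad\Psi(\sigma)=\Big(\frac\sigma{1-\sigma}\Big)^q.$$
The function $U=\Phi\circ k$ is an exhaustion of $\operatorname{int}K$ of order $p$. To obtain $U_N$, take the point $s_N$ where $\Phi=N$, and continue $\Phi$ beyond it by $N+\Phi'(s_N)(s-s_N)+(s-s_N)^p$. Likewise $V=\Psi\circ l$ is an exhaustion of $\operatorname{int}L$ of order $q$.

Let $f$ and $g$ be given by Proposition 3. If $s=k(x)$ and $\sigma=l(\nabla f(x))$, then $\sigma/(1-\sigma)=(s/(1-s))^{p-1}$. Hence
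$$\sigma\le(2s)^{p-1}\ \text{ if }s\le\tfrac12,\qquad1-\sigma\le(2-2s)^{p-1}\ \text{ if }s\ge\tfrac12.\tag{6.4}$$

*Transversality of the characteristics.* Take a characteristic of $(U_N,V_N)$ with $0<E(0)<N$, and let $[0,t_*)$ be the interval on which $E>0$. On this interval put
$$s=k(\xi),\quad\sigma=l(\eta),\quad a=\Phi'(s),\quad b=\Psi'(\sigma),\quad w=\langle\nabla l(\eta),\nabla k(\xi)\rangle.$$
Equations (3.2) become $\xi'=-b\nabla l(\eta)$ and $\eta'=-a\nabla k(\xi)$. Their right sides are continuous, so $\xi,\eta,s,\sigma,a,b$ are continuously differentiable, and
$$s'=-bw,\qquad\sigma'=-aw,\qquad-E'=\langle\xi',\eta'\rangle=abw.\tag{6.5}$$

We claim that $w$ is nonincreasing. Since $k$ is convex and $a>0$, the subgradient inequalities at $\xi(t)$ and $\xi(t+h)$ give
$$\langle[\xi]_h,[a\nabla k(\xi)]_h\rangle\ge[a]_h[s]_h.$$
With the analogous inequality for $l$, this improves (3.6) to
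$$-m_h'\ge[a]_h[s]_h+[b]_h[\sigma]_h.$$
Integrate over $[t_0,t_1]\subset[0,t_*)$, divide by $h^2$, and let $h\to0$. By (6.5),
$$(abw)(t_0)-(abw)(t_1)\ge\int_{t_0}^{t_1}(a's'+b'\sigma')\,dt=-\int_{t_0}^{t_1}(ab)'w\,dt.$$
Thus $Q(t)=(abw)(t)-\int_0^t(ab)'w$ is nonincreasing. It follows that the continuous function $w$ is locally of bounded variation, with $ab\,dw=dQ\le0$. This proves the claim.

Next,
$$ab=\frac{pq\,E^2}{s(1-s)\sigma(1-\sigma)},\qquad\langle\xi,\eta\rangle\le R\|\xi\|\,\|\eta\|\le4R^3s\sigma.$$
Substitution in (3.4) gives $w\ge(1-s)(1-\sigma)/(4pqR^3)$. As $t\to t_*$, both $s$ and $\sigma$ tend to 0. Since $w$ is nonincreasing, we conclude that
$$w\ge\frac1{4pqR^3}\quad\text{throughout }[0,t_*).\tag{6.6}$$

Let $\delta=s(1-s)$. By (6.4), $\sigma(1-\sigma)\le(4\delta)^{p-1}$, so $a/b=p\sigma(1-\sigma)/(q\delta)\le c\delta^{p-2}$. From (6.5) and (6.6) we now get
$$\|\xi'\|\le-cs',\qquad\|\eta'\|\le-c\sigma',\qquad a\le-c\,\delta^{p-2}s'.\tag{6.7}$$

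*Points not too near the boundary.* Let $0<\varepsilon\le1/(20R)$, $k(x)\le1-8R\varepsilon$ and $\|u\|\le\varepsilon$. We shall prove that
$$\Delta_uf(x)\le c\,\varepsilon\,\omega(\varepsilon).\tag{6.8}$$
Choose $N>\Phi(1-6R\varepsilon)$ and a characteristic of $(U_N,V_N)$ with $\xi(0)=x$. All the points $\xi(t)\pm u$ lie in $\{U<N\}$, so (3.5) holds for the present $f$ and $U$. We apply it with $t_1$ the first time at which $k(\xi(t))\le8R\varepsilon$.

For $t<t_1$ we have $\delta\ge4R\varepsilon$, and hence $|k(\xi\pm u)-s|\le2R\varepsilon\le\delta/2$. The formula $\Phi'(s)=ps^{p-1}(1-s)^{-p-1}$ shows that $\Phi''\le ca/\delta$ on $[s-\delta/2,s+\delta/2]$. By Taylor's formula, Proposition 4(c) and (6.1),
$$\Delta_uU(\xi)\le a\big(\Delta_uk(\xi)+c\varepsilon^2/\delta\big)\le c\,a\,\delta\,\rho(c\varepsilon/\delta).$$
Use the last inequality of (6.7) to pass to the variable $s$. Since $\delta$ is symmetric about $s=\frac12$, and lies between $s/2$ and $s$ for $s\le\frac12$, we obtain
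$$\int_0^{t_1}\Delta_uU(\xi)\,dt\le c\int_0^1\delta^{p-1}\rho(c\varepsilon/\delta)\,ds\le c\int_0^1s^{p-1}\rho(c\varepsilon/s)\,ds\le c\,\varepsilon\,\omega(\varepsilon).$$
The last step uses (6.2) with $\mu=1/s$, and then (6.3).

The points $z=\xi(t_1)\pm u$ satisfy $k(z)\le10R\varepsilon\le\frac12$. By (6.4),
$$f(z)\le\langle z,\nabla f(z)\rangle\le4R^3k(z)\,l(\nabla f(z))\le c\varepsilon^p.$$
As $f\ge0$, the last term of (3.5) is at most $c\varepsilon^p$. In view of (6.3), this proves (6.8).

If $\|x'-x\|\le\varepsilon/2$ and $\|v\|\le\varepsilon/2$, put $u=x'+v-x$. Convexity gives
$$\langle v,\nabla f(x')-\nabla f(x)\rangle\le f(x+u)-f(x)-\langle u,\nabla f(x)\rangle\le\Delta_uf(x).$$
Consequently
$$\|\nabla f(x')-\nabla f(x)\|\le c\,\omega(\varepsilon)\quad\text{if }k(x)\le1-8R\varepsilon,\ \|x'-x\|\le\varepsilon/2.\tag{6.9}$$

*Arbitrary points.* Let $x,x'\in\operatorname{int}K$ be distinct, with $\varepsilon=\|x-x'\|\le1/(20R)$. If $k(x)\le1-8R\varepsilon$, put $\hat x=x$. Otherwise follow a characteristic from $x$ to the point $\hat x$ where $k=1-8R\varepsilon$. Along it $\eta=\nabla f(\xi)$, so the first two inequalities of (6.7), with (6.4) and (6.3), give
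$$\|x-\hat x\|\le c\varepsilon,\qquad\|\nabla f(x)-\nabla f(\hat x)\|\le c\varepsilon^{p-1}\le c\,\omega(\varepsilon).$$
Define $\hat x'$ in the same way. The segment from $\hat x$ to $\hat x'$ has length at most $c\varepsilon$ and lies in $\{k\le1-8R\varepsilon\}$. Divide it into at most $c$ pieces of length at most $\varepsilon/2$, and apply (6.9) to each. The result is
$$\|\nabla f(x)-\nabla f(x')\|\le c\,\omega(\|x-x'\|).$$
For $\|x-x'\|>1/(20R)$ this holds as well, by (6.3) and the boundedness of $L$.

The construction is symmetric, so $\nabla g$ satisfies the corresponding estimate with $\omega_{Y,q}$. Being uniformly continuous, $\nabla f$ and $\nabla g$ extend to mutually inverse mappings between $K$ and $L$, with the same estimates. This completes the proof of Theorem 5.

**COROLLARY.** *Let $K$ and $L$ be convex bodies in a Hilbert space of finite or infinite dimension, each containing $R^{-1}B$ and contained in $RB$.*

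(a) *There is a gradient homeomorphism of $K$ onto $L$ which, together with its inverse, has modulus of continuity $c\,\varepsilon\log(2+1/\varepsilon)$, where $c$ depends only on $R$.*

(b) *For each $\beta\in(0,1)$ there is a Lipschitz gradient homeomorphism of $K$ onto $L$ whose inverse is Hölder continuous with exponent $\beta$. Both constants depend only on $R$ and $\beta$.*

**Proof.** Insert $\rho_X(\lambda)\le\min(\lambda^2,\lambda)$ in (6.2). Take $p=q=2$ for (a), and $p=1+1/\beta$, $q=1+\beta$ for (b).

7. **Characterization of the spaces.** We now drop the assumption of reflexivity. Recall that $X$ is superreflexive if and only if it has an equivalent uniformly smooth norm, and that $X$ is then reflexive and $Y$ is superreflexive [12, Chapter IV].

**THEOREM 6.** *Let $X$ be a Banach space, and let $K\subset X$ and $L\subset Y$ be any two convex bodies.*

(a) *A gradient homeomorphism $T$ of $K$ onto $L$ exists if and only if $X$ is reflexive. The same is true for any two nonempty open convex sets in place of $K$ and $L$.*

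(b) *There is such a $T$ with $T$ and $T^{-1}$ uniformly continuous on $K$ and $L$ if and only if $X$ is superreflexive.*

(c) *Let $\alpha,\beta\in(0,1]$, not both equal to 1. There is such a $T$ with $T$ and $T^{-1}$ Hölder continuous on $K$ and $L$, with exponents $\alpha$ and $\beta$, if and only if $X$ and $Y$ have equivalent norms for which*
$$\rho_X(\lambda)=O(\lambda^{1+\alpha}),\qquad\rho_Y(\lambda)=O(\lambda^{1+\beta}).$$

**Proof.** Sufficiency in (a) is contained in Theorems 2 and 4. In (b) it follows from Theorem 5, after translation of the bodies. For (c), choose $p$ in that theorem with $\alpha<p-1<1/\beta$. Then $\beta<q-1$, and the first expression in (6.2) gives $\omega_{X,p}(\varepsilon)=O(\varepsilon^\alpha)$ and $\omega_{Y,q}(\varepsilon)=O(\varepsilon^\beta)$.

For necessity, give $Y$ the dual norm, and let $T=\nabla f$ on $\operatorname{int}K$. The argument for (a) will apply to open sets without change. Since $\operatorname{int}L$ is dense in $L$, the set $H=T(\operatorname{int}K)\cap\operatorname{int}L$ is nonempty. It is open in $Y$, and $G=T^{-1}(H)$ is open in $X$. We may assume that $0\in G$, $T0=0$ and $f(0)=0$. Let
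$$g(y)=\sup\{\langle x,y\rangle-f(x)\mid x\in\operatorname{int}K\}.$$
This function is finite on $H$, where $T^{-1}$ is a continuous selection of its subdifferential. Hence $g$ is differentiable on $H$, and its only subgradient in $X^{**}$ at $y\in H$ is $T^{-1}y\in X$. Also $g(0)=0$. For small $r>0$, put $\mu(r)=\sup_{rB}f$ and $\nu(r)=\sup_{rB}g$. Both are $o(r)$, and
$$g(y)\ge r\|y\|-\mu(r),\qquad f(x)\ge r\|x\|-\nu(r).\tag{7.1}$$

Reflexivity is obtained by localizing the argument of [3, Theorem 4]. Fix $\lambda>0$ with $\lambda B\subset H$, and let $z\in X^{**}$ have norm one. By (7.1), $rz$ is a $\mu(r)$-subgradient of $g$ at the origin. The lemma of Brøndsted and Rockafellar [6] then provides a point of $\lambda B$ at which $g$ has an exact subgradient within $\mu(r)/\lambda$ of $rz$. Hence $\operatorname{dist}(z,X)\le\mu(r)/(r\lambda)$. Letting $r\to0$ gives $z\in X$, which proves (a).

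Suppose next that $T$ has a nondecreasing modulus of continuity $\omega$. Fix $r_0>0$ such that $2r_0B\subset G$ and $T$ is bounded on $2r_0B$. On this ball let $F(x)=f(x)+f(-x)$. By (7.1), there is $m>0$ with $F>m$ on the sphere of radius $r_0$. The set $\{F\le m\}$ is then the unit ball of an equivalent norm $|\cdot|$, and $F=m$ on its unit sphere. By convexity,
$$|z|\le\max\{1,F(z)/m\},\qquad z\in2r_0B.$$

Let $|x|=1$ and $\phi=\nabla F(x)$, so that $\langle x,\phi\rangle\ge m$. For small $u$ set
$$\tau=\langle u,\phi\rangle/\langle x,\phi\rangle,\qquad z_\pm=(x\pm u)/(1\pm\tau).$$
The vectors $z_\pm-x$ are annihilated by $\phi$ and have norm at most $c\|u\|$. Here $c$ and the required smallness of $u$ are independent of $x$. Therefore $F(z_\pm)\le m+c\|u\|\omega(c\|u\|)$, and
$$|x+u|+|x-u|=(1+\tau)|z_+|+(1-\tau)|z_-|\le2+c\|u\|\,\omega(c\|u\|).$$
The modulus of smoothness of $|\cdot|$ is thus $O(\lambda\,\omega(c\lambda))$ as $\lambda\to0$. The same reasoning, applied to $g$ and the modulus of $T^{-1}$, produces a norm on $Y$. This proves necessity in (b) and (c).

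**REMARK.** The proof of necessity in (c) remains valid for $\alpha=\beta=1$. Sufficiency in that case is left open: we do not know whether the logarithm can be removed from part (a) of the Corollary to Theorem 5.
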